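# Pooled Reconditioning for Stochastic MPC: Closed-loop Guarantees and Gains over Affine Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether re-optimizing affine policies online, under closed-loop chance constraints, can outperform the best affine policy designed offline. We consider linear systems with additive Gaussian disturbances, half-space chance constraints, and a long-run average quadratic cost. The reconditioning rule of Bartos et al. fails to do so in standard settings. With box constraints, an input matrix of full column rank, and an LQR terminal gain with positive diagonal weights, its average cost equals that of the terminal gain for every horizon. We propose pooled reconditioning, in which the plant shares its risk with simulated copies. Given a feasible initial policy, the method is convex and recursively feasible. It satisfies the chance constraints at every time step for any number of copies, with probabilities taken over real and simulated disturbances. If the terminal controller is nondegenerate and not optimal for the unconstrained problem, a program of polynomial size achieves a strictly lower average cost than that controller. Applied to the best affine controller under these conditions, the method outperforms every affine policy. In a two-state example, the improvement factor is unbounded.

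## I. Introduction

Stochastic model predictive control (SMPC) repeatedly optimizes a prediction of an uncertain system subject to chance constraints [2]. The predicted policy is usually affine in the disturbances, which keeps the optimization convex. An affine policy can also be optimized once, offline. The long-run case for online optimization therefore rests on the nonlinearity that it creates in closed loop. For linear systems with additive Gaussian disturbances, we seek an SMPC scheme that

- a) optimizes affine feedback policies online by convex programming,
- b) is recursively feasible and satisfies the chance constraints in closed loop, and
- c) has a provably lower average cost than every affine policy satisfying those constraints.

*Related work:* Indirect feedback SMPC [3], [4] obtains b) by fixing the feedback gain. Disturbance feedback parameterizations [5], [6] provide a). Bartos, Didier, Sieber, Köhler, and Zeilinger [1] achieve both. Building on Wang and Gros [7], they use *reconditioning*: a new policy may not increase any violation probability, conditioned on the past. The same principle appears in adaptive clinical trials [8]. The performance guarantee in [1] is that the average cost is at most that of the terminal linear controller. Since the best stationary linear controller can be designed offline [9], this leaves c) open. We are not aware of an earlier general guarantee of type c).

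Risk has previously been allocated among constraints [11] and across time [12]. Allocation among future scenarios underlies the martingale formulation of stochastic target problems [13], which leads to dynamic programming. Our construction instead treats the real plant as one of several statistically identical samples. Symmetry arguments of this kind are familiar from scenario MPC [14] and conformal prediction [15]. Replacing an expectation constraint by a hard constraint on a population reverses Whittle's relaxation [16].

*Contribution:* We identify an obstruction to c) and remove it.

1. We prove that reconditioning brings no long-run gain in two settings. The first has box constraints, an input matrix of full column rank, and a diagonally weighted LQR terminal gain (Theorem 1). The second has a positive definite, purely quadratic cost and symmetric state bounds of at most two one-step noise standard deviations (Theorem 2).
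2. We introduce pooled reconditioning and prove its closed-loop guarantee, which involves no confidence parameter (Theorem 3). On a finite mission with a strictly feasible affine policy, pooling can reproduce with high probability any controller certified by affine predictions (Proposition 2).
3. Our main result is a convex implementation that strictly improves on every nondegenerate terminal controller other than the unconstrained optimum (Theorem 4). If the best affine controller is of this kind and a feasible initial policy ends in it, a)–c) hold together (Corollary 1).
4. At every fixed probability level above one half, we give examples in which the method outperforms affine policies, reconditioning, and indirect feedback by an arbitrarily large factor (Proposition 3).

*Outline:* Section II states the problem, and Section III explains the idea. Section IV establishes the limits of reconditioning. Section V develops the general pooling framework, and Section VI gives the algorithm and its analysis. Section VII contains the example, and Section VIII concludes. Longer proofs are in the Appendix.

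## II. Setup and Preliminaries

### A. Notation

The standard normal density is $\varphi$, and $\Psi(a)=\int_a^\infty\varphi$ is its upper tail. The Euclidean norm is $\|\cdot\|$, and $\|x\|_Q^2=x^\top Qx$. The information $\mathcal F_k$ at time $k$ consists of past disturbances and any auxiliary randomness drawn so far. It is independent of future disturbances. In proofs, $C$ denotes a finite constant that may change between occurrences.

### B. Problem Setup

Consider
$$x_{k+1}=Ax_k+Bu_k+w_k, \tag{1}$$
with measured state $x_k\in\mathbb R^n$, input $u_k\in\mathbb R^m$, deterministic $x_0$, and i.i.d. disturbances $w_k\sim\mathcal N(0,W)$, $W\succ0$. The constraints are
$$\Pr[y_k^j>b_j]\le\varepsilon_j,\qquad y_k^j=G_jx_k+H_ju_k, \tag{2}$$
for $j=1,\dots,c$ and all $k\ge0$. Here $b_j>0$ and $\varepsilon_j\in(0,1/2)$, and we set $\kappa_j=\Psi^{-1}(\varepsilon_j)>0$. A causal, possibly randomized policy is *admissible* if it satisfies (2). A *symmetric pair* constrains $y$ and $-y$ with the same bound and level.

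The stage cost and average cost are
$$\ell(x,u)=\|x\|_Q^2+q^\top x+\|u\|_R^2+r^\top u,\qquad \bar J=\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\,\ell(x_k,u_k),$$
where $Q\succeq0$, $R\succ0$, and $\ell$ is bounded below.

For a gain $K$ with Schur stable $A_K=A+BK$, define
$$\ell_{\rm f}(x)=\sum_{l\ge0}\ell(A_K^lx,KA_K^lx)=\|x\|_P^2+p_{\rm f}^\top x.$$
This function is bounded below, since $Px=0$ makes every summand vanish. The controller $u=Kx$ has average cost $J_K=\operatorname{tr}(PW)$. Expanding the squares gives
$$\ell(x,Kx+v)+\mathbb E\,\ell_{\rm f}(A_Kx+Bv+w)-\ell_{\rm f}(x)=J_K+v^\top g_K(x)+\|v\|^2_{R+B^\top PB}, \tag{3}$$
where
$$g_K(x)=2(RK+B^\top PA_K)x+r+B^\top p_{\rm f}.$$
Thus $g_K\equiv0$ is the optimality condition for the unconstrained problem.

### C. Affine Plans

A *plan* $\pi$ at time $k$ starts from $x_k$ and specifies each $u_t$, $t\ge k$, as an affine function of $w_k,\dots,w_{t-1}$. Its coefficients are $\mathcal F_k$-measurable. An *affine policy* is a deterministic plan at time $0$ that is followed forever.

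Under a plan, $y_t^j$ is conditionally Gaussian. Let $\mu$ be its mean, $h$ its vector of coefficients on the normalized disturbances $W^{-1/2}w_l$, and $\sigma=\|h\|$. Both $\mu$ and $h$ are affine in the plan. The *risk* is
$$\mathcal R_{j,t}(\pi)=\Psi\big((b_j-\mu)/\sigma\big),$$
interpreted as $\mathbf 1\{\mu>b_j\}$ when $\sigma=0$.

A controller holding $\pi_k$ applies its first input, so $\mathcal R_{j,k}(\pi_k)$ is the indicator of an actual violation. Substituting the observed $w_k$ into $\pi_k$ yields the *candidate* $\hat\pi_{k+1}$. Hats always refer to the candidate. By the tower property,
$$\mathbb E[\mathcal R_{j,t}(\hat\pi_{k+1})\mid\mathcal F_k]=\mathcal R_{j,t}(\pi_k),\qquad t>k. \tag{4}$$

The following benchmark uses standard covariance arguments; see [9], [10] for related results.

**Proposition 1 (Best affine controller).** *Let $Q\succ0$, and suppose that an admissible affine policy of finite average cost exists. Then there are an equilibrium $(\bar x,\bar u)$ and a stabilizing gain $K^\star$ such that $u=\bar u+K^\star(x-\bar x)$ is admissible from $\bar x$. Its average cost $J_{\rm aff}$ is at most that of every admissible affine policy, from any initial state.*

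*Suppose also that some stabilizing linear gain satisfies (2) strictly in steady state. If either all $H_j=0$, or $q=0$, $r=0$ and the constraints form symmetric pairs, then $K^\star$ is the LQR gain for*
$$\|x\|_Q^2+\|u\|_R^2+\sum_j\omega_j(G_jx+H_ju)^2$$
*with some weights $\omega_j\ge0$.*

*Proof.* See Appendix A. ∎

## III. Sharing Risk Between Scenarios: The Conceptual Idea

Constraint (2) limits risk on average over all disturbance histories. A good nonlinear controller spends input effort on histories where it buys a large reduction in risk, and saves effort elsewhere. Reconditioning forbids this exchange between observed histories, because each must keep its inherited risk.

We run the plant alongside simulated copies, each with its own disturbances and affine plan. A re-optimization may raise the risk of one member if it lowers that of others by as much. The optimizer is not told which member is real, so the violation probability of the plant equals the expected average over all members.

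## IV. Limits of Reconditioning

A *reconditioning controller* starts from an admissible affine policy $\pi_0$ and selects plans satisfying
$$\mathcal R_{j,t}(\pi_k)\le\mathcal R_{j,t}(\hat\pi_k)\qquad\text{for all }j\text{ and }t\ge k\ge1. \tag{5}$$
The selection rule is otherwise arbitrary. This class includes [1, Algorithm 2] with any horizon, as well as its version with exact constraints on the infinite tail.

**Lemma 1 (Two-sided contraction).** *Suppose that an output has upper and lower chance constraints, with bounds $a^-<a^+$. Then (5) implies $\sigma\le\hat\sigma$ at every predicted time. If $\hat\sigma>0$, then*
$$\mu=\lambda\hat\mu+(1-\lambda)a,\qquad\lambda=\sigma/\hat\sigma, \tag{6}$$
*for some $a\in[a^-,a^+]$.*

*Proof.* If $\hat\sigma=0$, one of the two candidate risks is zero, which forces $\sigma=0$. Otherwise both lie in $(0,1)$, and (5) gives
$$a^+-\mu\ge\lambda(a^+-\hat\mu),\qquad\mu-a^-\ge\lambda(\hat\mu-a^-),$$
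also when $\sigma=0$. Adding these inequalities gives $\lambda\le1$. Rearranging them gives (6). ∎

The lemma applies however distant the bounds are. Even an inactive two-sided constraint prevents its output variance from being increased.

**Theorem 1 (Rigidity under box constraints).** *Suppose that every state and input coordinate has upper and lower chance constraints, and that $B$ has full column rank. Let $K$ be the LQR gain for some positive definite diagonal weights. Consider a reconditioning controller whose initial plan uses $u_t=Kx_t$ after finitely many steps. Let $(x^K,u^K)$ be the trajectory of $u=Kx$ with the same initial state and disturbances. Then*
$$\sum_{t<T}\mathbb E\big[\|x_t-x_t^K\|^2+\|u_t-u_t^K\|^2\big]=O(\log T),$$
*and $\bar J=J_K$. If $u_t-Kx_t$ is deterministic for all $t$ under $\pi_0$, then $\pi_k=\hat\pi_k$ for every $k\ge1$.*

*Proof.* See Appendix B. ∎

**Remark 1.** In this setting, the performance bound of [1, Theorem 2] holds with equality. By Proposition 1, the best affine gain is covered whenever the box is symmetric and strictly feasible, there are no other constraints, $Q,R\succ0$ are diagonal, and the linear cost terms vanish.

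The next result places no condition on a terminal gain.

**Theorem 2 (No gain for narrow state constraints).** *Let $Q\succ0$, $q=0$, and $r=0$. Suppose that all constraints are symmetric pairs on the state and that*
$$b_j\le2\sqrt{G_jWG_j^\top}\qquad\text{for all }j.$$
*Then every reconditioning controller of finite average cost satisfies $\bar J\ge J_{\rm aff}$.*

*Proof.* See Appendix C. ∎

## V. General Pooled Reconditioning Framework

Take $M$ copies of (1), called *slots*, all starting at $x_0$. Assign the real plant to a uniformly random slot $I$. Its disturbances are recovered from the measured states. All other slots receive independent simulated disturbances with law $\mathcal N(0,W)$.

Slot $i$ holds a plan $\pi_k^i$ that is affine in its own future disturbances. Its coefficients may depend on the past of all slots and on auxiliary randomness, but not on $I$. From now on, $\mathcal F_k$ denotes this joint information. For $t\ge k$, define the *reserves*
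$$\begin{aligned}\beta_{j,t|0}&=M\varepsilon_j-\sum_{i=1}^M\mathcal R_{j,t}(\pi_0^i),\\ \beta_{j,t|k}&=\beta_{j,t|k-1}-\sum_{i=1}^M\big[\mathcal R_{j,t}(\pi_k^i)-\mathcal R_{j,t}(\hat\pi_k^i)\big].\end{aligned} \tag{7}$$
A *pooled controller* is any selection rule that keeps all reserves nonnegative. Keeping the candidates is always permitted.

Call a controller with affine plans *certified* if
$$\mathbb E\,\mathcal R_{j,t}(\pi_k)\le\varepsilon_j\qquad\text{for all }j\text{ and }t\ge k\ge0.$$
This means that (2) would still hold if re-optimization were switched off at any fixed time.

**Theorem 3 (Closed-loop guarantee of pooling).** *For every $M\ge1$, the plans $\pi_k^I$ of a pooled controller are certified. In particular, the real plant satisfies (2).*

*Proof.* Fix $j,t$, and set $Z_k=\beta_{j,t|k}+\sum_i\mathcal R_{j,t}(\pi_k^i)$ for $k\le t$. By (7),
$$Z_k-Z_{k-1}=\sum_i\big[\mathcal R_{j,t}(\hat\pi_k^i)-\mathcal R_{j,t}(\pi_{k-1}^i)\big].$$
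These increments are bounded and have conditional mean zero by (4). Hence $\mathbb EZ_k=M\varepsilon_j$.

Given any value of $I$, the disturbance array is i.i.d. with the same law. The collection of all plans is therefore independent of $I$, and
$$\mathbb E\,\mathcal R_{j,t}(\pi_k^I)=\frac1M\sum_i\mathbb E\,\mathcal R_{j,t}(\pi_k^i)=\varepsilon_j-\frac{\mathbb E\beta_{j,t|k}}M\le\varepsilon_j.$$
Taking $k=t$ gives (2). ∎

**Remark 2.** A pooled controller is randomized, and the probability in (2) includes its simulated disturbances. No guarantee is asserted conditionally on a fixed simulation.

On finite missions, Theorem 3 has an approximate converse.

**Proposition 2 (Completeness of pooling).** *Impose constraints and reserves only for $t\le T$. Suppose that an affine policy has all risks at most $\varepsilon_j-\eta$, with $\eta>0$. For every certified controller and $\theta\in(0,1)$, there is a pooled controller that applies the same inputs to the real plant up to time $T$, except with probability at most*
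$$\theta+\frac1M+c(T+1)^2\exp\left(-\frac{M\theta^2\eta^2}{2(T+1)^2}\right).$$

*Proof.* See Appendix D. ∎

## VI. Proposed Pooled SMPC Algorithm

### A. Proposed SMPC Scheme

The risk is not convex in the plan. We replace its change by a convex upper bound that is exact to first order. For $\hat\sigma>0$, set
$$\alpha=\frac{b_j-\hat\mu}{\hat\sigma},\qquad e=\frac{\hat h}{\hat\sigma},\qquad d=\frac{\mu-\hat\mu}{\hat\sigma},\qquad D=\frac{h-\hat h}{\hat\sigma},$$
and define
$$\Delta_{j,t}(\pi;\hat\pi)=\varphi(\alpha)(d+\alpha e^\top D)+5(d^2+\|D\|^2). \tag{8}$$
For $\hat\sigma=0$, set $\Delta_{j,t}=0$ and, as in [1], impose
$$h=0\ \text{ and }\ \mu\le b_j\qquad\text{if }\hat\sigma=0\text{ and }\hat\mu\le b_j. \tag{9}$$

**Lemma 2 (Convex risk bound).** *The function $\Delta_{j,t}$ is convex in $\pi$ and vanishes at $\hat\pi$. Under (9),*
$$\mathcal R_{j,t}(\pi)-\mathcal R_{j,t}(\hat\pi)\le\Delta_{j,t}(\pi;\hat\pi).$$

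*Proof.* See Appendix E. ∎

Fix a horizon $N$ and a stabilizing terminal gain $K$. The predicted cost of a plan is
$$V_k(\pi)=\mathbb E\Big[\sum_{t=k}^{k+N-1}\ell(x_t,u_t)+\ell_{\rm f}(x_{k+N})\,\Big|\,\mathcal F_k\Big].$$
Let $\mathcal P(\hat\pi)$ be the affine space of plans that differ from $\hat\pi$ only in $u_k,\dots,u_{k+N-1}$ and leave the random variable $x_{k+N}$ unchanged. This is the terminal equality of [1]. Both feedforward terms and feedback matrices are decision variables. The proposed problem is
$$\begin{aligned}\min_{\pi^1,\dots,\pi^M}\quad&\sum_{i=1}^MV_k(\pi^i)\\ \text{s.t.}\quad&\pi^i\in\mathcal P(\hat\pi_k^i)\text{ satisfies (9)},\quad i=1,\dots,M,\\ &\sum_{i=1}^M\Delta_{j,t}(\pi^i;\hat\pi_k^i)\le\beta_{j,t|k-1},\quad j=1,\dots,c,\quad k\le t<k+N.\end{aligned} \tag{10}$$
It is a convex quadratically constrained quadratic program with $O(MN^2mn)$ variables and $cN$ coupling constraints. Its objective is strongly convex in the input coefficients.

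**Algorithm 1 (Pooled SMPC).**

*Offline design:* Choose an admissible affine policy $\pi_0$ with $u_t=Kx_t$ for $t\ge N$, for example by solving the initial problem of [1]. Give it to every slot and initialize (7).

*Online operation:* At each time $k$:

1. If $k\ge1$, form the candidates, solve (10), and update the reserves by (7).
2. Apply the first input of each plan to its slot.
3. Measure the real plant and simulate the other slots.

### B. Closed-loop Analysis

Strict improvement uses the following condition. The other guarantees do not need it.

**Assumption 1 (Nondegeneracy).** The matrix $A_K$ is invertible, and the rows $(G_j+H_jK)/b_j$ are nonzero and pairwise distinct.

**Theorem 4 (Closed-loop properties of Algorithm 1).** *Suppose that the initial plan required by Algorithm 1 exists. Then, for every $M\ge1$:*

1. *Problem (10) is feasible at every $k\ge1$.*
2. *The real plant satisfies (2).*
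3. *The average cost satisfies $\bar J\le J_K$.*

*If, in addition, Assumption 1 holds, $g_K\not\equiv0$, and $N\ge n+1$, then there is $\gamma>0$, independent of $M$, such that*
$$\bar J\le J_K-\gamma\qquad\text{for every }M\ge cN. \tag{11}$$

*Proof.* See Appendix F. ∎

The terminal controller may meet the chance constraints with equality in steady state. This allows us to use the best affine controller itself.

**Corollary 1 (Improvement over every affine policy).** *Under the first hypotheses of Proposition 1, shift the origin to $(\bar x,\bar u)$ and suppose that $K^\star$ satisfies Assumption 1. Run Algorithm 1 with $K=K^\star$, $N\ge n+1$, and $M\ge cN$, from any state at which its initial plan exists. The state $\bar x$ always qualifies. Then one of the following holds:*

- *the best affine controller is optimal among all causal policies even without constraints;*
- *Algorithm 1 has a strictly lower average cost than every admissible affine policy.*

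*Assumption 1 is automatic if $A$ is invertible, the constraints are distinct proper half-spaces of the state space, and some stabilizing linear gain satisfies them strictly in steady state.*

*Proof.* After the shift, the bounds remain positive because each output has positive stationary variance. The stage cost keeps its form up to a constant. If $g_{K^\star}\not\equiv0$, apply (11) and Proposition 1.

Otherwise, sum (3) along any causal policy of finite average cost. Since $Q\succ0$, $\mathbb E\ell_{\rm f}(x_T)$ is bounded along a subsequence, which gives $\bar J\ge J_{K^\star}$.

For the last claim, Proposition 1 makes $K^\star$ an LQR gain with input weight $R$ and no cross term. With its Riccati matrix $P'$,
$$A_{K^\star}=(I_n+BR^{-1}B^\top P')^{-1}A$$
is invertible. Distinct proper half-spaces have distinct nonzero normalized rows. ∎

**Remark 3.** The constant $\gamma$ depends on the problem data and may be small. Theorem 4 does not assert optimality among all causal policies.

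## VII. Analytical Example

We now show that the gain can be large. Fix $\varepsilon\in(0,1/2)$ and $\kappa=\Psi^{-1}(\varepsilon)$. For small $s>0$, consider the state $x=(y,\xi)$ with $x_0=0$ and
$$y_{k+1}=\xi_k+u_k+s\nu_k,\qquad\xi_{k+1}=\nu_k',$$
where all $\nu_k,\nu_k'$ are independent standard normal variables. The cost is $\ell=u^2$, and the constraints are
$$\Pr[\pm y_k>b]\le\varepsilon,\qquad b=\kappa\sqrt{(1-\delta)^2+s^2},\qquad\delta=s^3.$$
The controller $u=-\delta\xi$ is admissible and has average cost $\delta^2$.

By an *indirect feedback controller* [3], we mean one for which, with some fixed gain $K$ and the error system $e_{k+1}=A_Ke_k+w_k$, $e_0=0$, the tightened constraints
$$|y_k-[e_k]_1|\le b-\kappa\sqrt{\operatorname{Var}[e_k]_1}$$
hold almost surely.

**Proposition 3 (Unbounded improvement).** *There are $c_1,c_2,c_3>0$, depending only on $\varepsilon$, such that for all sufficiently small $s$:*

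1. *Every reconditioning controller, and hence every admissible affine policy, has $\bar J\ge\delta^2$.*
2. *Every indirect feedback controller has $\bar J\ge c_1\delta^2$.*
3. *Algorithm 1 with initial and terminal controller $u=-\delta\xi$, $N=2$, and $M\ge s^{-3}$ has $\bar J\le c_2s\delta^2$.*
4. *Every admissible causal policy has $\bar J\ge c_3s\delta^2$.*

*Proof.* See Appendix G. ∎

Pooling thus gains a factor of order $1/s$ in this example and is within a constant factor of the causal optimum.

## VIII. Conclusion

Reconditioning provides closed-loop guarantees for online-optimized affine policies, but two-sided constraints can eliminate its long-run benefit. Sharing risk with simulated copies preserves convexity, recursive feasibility, and chance constraint satisfaction. Under the conditions of Corollary 1, it also outperforms every affine policy whenever any causal policy does. Useful general estimates of the gain, and a numerical study of the number of copies needed in practice, remain open.

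## Appendix

### A. Proof of Proposition 1

We first record a covariance fact. Suppose that $S\succeq0$, partitioned according to $(x,u)$, satisfies
$$S_{xx}=[A\ \ B]S[A\ \ B]^\top+W. \tag{12}$$
Set $K=S_{ux}S_{xx}^{-1}$. The Schur complement gives $S\succeq[I_n;K]S_{xx}[I_n;K]^\top$, so $S_{xx}\succeq A_KS_{xx}A_K^\top+W$. Hence $K$ is stabilizing, and the stationary covariance of $(x,Kx)$ is at most $S$.

For an affine policy, let $\zeta_t$ collect the mean of $(x_t,u_t)$ and its response matrices $\Phi_1,\Phi_2,\dots$ to $w_{t-1},w_{t-2},\dots$, padded with zeros. These are elements of one Hilbert space of square-summable sequences. The expected stage cost is continuous, strongly convex, and coercive in $\zeta_t$. The constraints $\mu_j+\kappa_j\sigma_j\le b_j$ are closed and convex.

Finite average cost gives $\sum_{t\le T}\|\zeta_t\|^2=O(T)$. The time averages of $\zeta_t$ therefore have a weak limit point. It satisfies the constraints and has cost at most $\bar J$. Since $\|\zeta_T\|/T\to0$, it also satisfies
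$$\bar x=A\bar x+B\bar u,\qquad\Phi_1^x=I_n,\qquad\Phi_{l+1}^x=A\Phi_l^x+B\Phi_l^u.$$
The cost attains its minimum on this closed convex set of stationary feasible points. The covariance of the minimizer satisfies (12), which yields a static controller with the same mean and no larger covariance. From $\bar x$, its covariance increases to the stationary value, so it is admissible.

Under strict feasibility, the stationary problem has Lagrange multipliers $\lambda_j\ge0$. Every active constraint has $\sigma_j>0$. If $H_j=0$, this follows from $W\succ0$. In the symmetric case, the optimal mean is zero by uniqueness, so an active constraint has $\sigma_j=b_j/\kappa_j$.

The first-order condition for the responses is then that of the stated LQR problem, with $\omega_j=\lambda_j\kappa_j/(2\sigma_j)$ for active constraints and $\omega_j=0$ otherwise. By strict convexity, the responses are those of its LQR gain. ∎

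### B. Proof of Theorem 1

*Part I: A finite variance budget.* Let $Q_0,R_0$ be the diagonal weights, $P_0$ their Riccati matrix, and $S_0=R_0+B^\top P_0B$. For a plan at time $k$, let tildes denote deviations from predicted means. Expectations in this part are conditional on $\mathcal F_k$. Completion of squares gives
$$\sum_{t=k}^{T-1}\mathbb E\big[\|\tilde x_t\|_{Q_0}^2+\|\tilde u_t\|_{R_0}^2\big]+\mathbb E\|\tilde x_T\|_{P_0}^2=(T-k)\operatorname{tr}(P_0W)+\sum_{t=k}^{T-1}\mathbb E\|\tilde u_t-K\tilde x_t\|_{S_0}^2. \tag{13}$$
Let $\mathcal E(\pi)$ be the last sum with $T=\infty$. We have $\mathcal E(\pi_0)<\infty$. Whenever $\mathcal E(\pi)<\infty$, the covariance of $\tilde x_T$ converges to the stationary covariance under $K$.

Suppose that $\mathcal E(\hat\pi_k)<\infty$. By Lemma 1, every coordinate variance under $\pi_k$ is at most its value under $\hat\pi_k$. In particular, the terminal term in (13) stays bounded. Comparing (13) for the two plans shows that $\mathcal E(\pi_k)<\infty$. Letting $T\to\infty$ then gives
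$$d_k:=\mathcal E(\hat\pi_k)-\mathcal E(\pi_k)=\sum_{t\ge k}\ \sum_{\text{coordinates}}\omega\,(\hat\sigma^2-\sigma^2),$$
where $\omega>0$ is the diagonal weight of the coordinate. Every summand is nonnegative.

Let $a_k\ge0$ be the contribution of $w_k$ to $\mathcal E(\pi_k)$. Then $\mathcal E(\hat\pi_{k+1})=\mathcal E(\pi_k)-a_k$. By induction, on every sample path,
$$\sum_{k\ge0}a_k+\sum_{k\ge1}d_k\le\mathcal E(\pi_0). \tag{14}$$

If $\mathcal E(\pi_0)=0$, all plans have the disturbance response of $K$, and no variance changes. Future state coordinates have positive variance, so (6) shows that their means do not change. Since $B$ has full column rank, the input means do not change either. This proves the last claim.

*Part II: Decomposition of the state.* Let $z_{t|k}$ be the mean of $x_t$ under $\pi_k$, and let $\Phi^x_{t,k},\Phi^u_{t,k}$ be that plan's responses to $w_k$. Then
$$x_t-x_t^K=(z_{t|0}-A_K^tx_0)+\sum_{k<t}D_{t,k}w_k+\sum_{k=1}^{t-1}(z_{t|k}-\hat z_{t|k}), \tag{15}$$
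where $D_{t,k}=\Phi^x_{t,k}-A_K^{t-k-1}$. The first term is square summable. For the second, note that $D_{k+1,k}=0$ and
$$D_{t+1,k}=A_KD_{t,k}+B(\Phi^u_{t,k}-K\Phi^x_{t,k}).$$
Stability gives $\sum_t\operatorname{tr}(D_{t,k}WD_{t,k}^\top)\le Ca_k$. By martingale orthogonality and (14), the second term has summable second moments.

*Part III: Changes of the means.* Fix a state coordinate and a time $t$. Let $\lambda_{t|k}$ be the factor in (6). For $k<t$, we have $\hat\sigma^2\ge\lambda_{\min}(W)$, so $1-\lambda_{t|k}\le C(\hat\sigma^2-\sigma^2)$. By (14),
$$\sum_t\sum_{1\le k<t}(1-\lambda_{t|k})\le C \tag{16}$$
on every sample path.

Let $\eta_k$ be the chosen coordinate of $\Phi^x_{t,k}w_k$, and set $Y_t=\max_{k\le t}|\sum_{l<k}\eta_l|$. The $\eta_k$ are conditionally centered Gaussian variables. Re-planning never increases the remaining variance, so their conditional variances sum to at most the initially predicted variance. The latter is bounded uniformly in $t$. The exponential maximal inequality gives $\Pr[Y_t>a]\le2e^{-a^2/C}$, and hence
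$$\mathbb E\max_{t<T}Y_t^2=O(\log T).$$

The initial predicted mean lies in the constraint interval. Iterating (6) writes each candidate mean as a point of that interval plus
$$\sum_{l<k}\Big(\prod_{i=l+1}^{k-1}\lambda_{t|i}\Big)\eta_l.$$
The weights lie in $[0,1]$ and are nondecreasing in $l$. Summation by parts bounds the absolute value of this sum by $2Y_t$. By (6), each change of the mean is therefore at most $C(1-\lambda_{t|k})(1+Y_t)$.

Together with (16), this bounds the sum over $t<T$ of the squared third terms in (15) by $O(\log T)$ in expectation. The input estimate follows from (1) and the rank of $B$. Finally, Cauchy–Schwarz gives $\bar J=J_K$. ∎

### C. Proof of Theorem 2

Fix a constrained output with bound $b$ and quantile $\kappa$, and fix $t\ge1$. For $k<t$, both predicted standard deviations are at least $\sqrt{G_jWG_j^\top}\ge b/2$. Applying Cauchy–Schwarz to (6), with weights $\lambda$ and $\sqrt{1-\lambda^2}$, gives
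$$\mu^2\le\hat\mu^2+\frac{1-\lambda}{1+\lambda}b^2.$$
This also holds for $\lambda=1$. Moreover,
$$\hat\sigma^2-\sigma^2=\frac{1-\lambda}{1+\lambda}(\hat\sigma+\sigma)^2\ge\frac{1-\lambda}{1+\lambda}b^2.$$
Thus re-planning cannot increase $\mu^2+\sigma^2$. Conditioning preserves its expectation.

The initial plan satisfies $|\mu|+\kappa\sigma\le b$. This is (6) for the pair $(\hat\mu,\hat\sigma)=(0,b/\kappa)$, so the same estimate applies to it. Consequently,
$$\mathbb E(y_t^j)^2\le b_j^2/\kappa_j^2\qquad\text{for all }j\text{ and }t\ge1.$$

Since $\bar J<\infty$, there is a sequence of times $T$ along which $\mathbb E\|x_T\|^2$ is bounded and the averaged second-moment matrix of $(x_t,u_t)$ converges. Its limit satisfies (12). The resulting linear gain has cost at most $\bar J$ and output variances at most $b_j^2/\kappa_j^2$. It is admissible from the origin, so $J_{\rm aff}\le\bar J$. ∎

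### D. Proof of Proposition 2

Let $\lceil\theta M\rceil$ slots follow the strictly feasible affine policy. Let the others run independent copies of the certified controller. If an update would make a reserve negative, reject it and keep the candidates from then on. If this happens at initialization, use the strictly feasible policy in every slot. This defines a pooled controller.

Consider the process without rejection. Each reserve is a sum of $M$ independent terms
$$X_i=\varepsilon_j-\mathcal R_{j,t}(\pi_0^i)-\sum_{l=1}^k\big[\mathcal R_{j,t}(\pi_l^i)-\mathcal R_{j,t}(\hat\pi_l^i)\big],$$
with $|X_i|\le T+1$. By (4), $\mathbb EX_i=\varepsilon_j-\mathbb E\mathcal R_{j,t}(\pi_k^i)\ge0$. In the strictly feasible slots, $X_i\ge\eta$. Hoeffding's inequality gives
$$\Pr[\beta_{j,t|k}<0]\le\exp\left(-\frac{M\theta^2\eta^2}{2(T+1)^2}\right).$$
There are at most $c(T+1)^2$ reserves. The real plant occupies a strictly feasible slot with probability at most $\theta+1/M$. A union bound completes the proof. ∎

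### E. Proof of Lemma 2

Convexity and the case $\hat\sigma=0$ are immediate. Otherwise, set $\rho^2=d^2+\|D\|^2$ and
$$z(\tau)=\|e+\tau D\|,\qquad a(\tau)=\frac{\alpha-\tau d}{z(\tau)},\qquad f(\tau)=\Psi(a(\tau)).$$
The linear term in (8) is $f'(0)$. We use the elementary bounds
$$|a|\varphi(a)\le\tfrac14,\qquad|a|^3\varphi(a)\le\tfrac12,\qquad\sqrt{1+a^2}\,\varphi(a)\le\tfrac25.$$

If $\rho>1/2$, then $\Delta_{j,t}\ge5\rho^2-2\rho/5>1$, and the claim follows.

If $\rho\le1/2$, then on $[0,1]$ we have $z\ge1/2$, $|z'|\le\|D\|$, and $|z''|\le\rho^2/z$. Differentiating $az=\alpha-\tau d$ gives
$$|a'|\le\frac{\rho\sqrt{1+a^2}}z,\qquad|a''|\le\frac{\rho^2(2\sqrt{1+a^2}+|a|)}{z^2}.$$
Since $f''=\varphi(a)(a\,a'^2-a'')$, we obtain $|f''|\le1.8\rho^2/z^2\le7.2\rho^2$. Taylor's theorem gives $f(1)-f(0)\le f'(0)+3.6\rho^2$. ∎

### F. Proof of Theorem 4

*Part I: Recursive feasibility and constraint satisfaction.* The initial reserves are nonnegative. If the current reserves are nonnegative, the candidates are feasible in (10), because all their $\Delta_{j,t}$ vanish. Strong convexity gives a unique, and hence measurable, minimizer. Lemma 2 keeps the reserves nonnegative for $t<k+N$, and later risks are unchanged. Induction and Theorem 3 prove claims 1 and 2.

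*Part II: Cost balance.* Define the average saving
$$\Lambda_k=\frac1M\sum_i\big[V_k(\hat\pi_k^i)-V_k(\pi_k^i)\big]\ge0.$$
Each plan at time $k$ uses $u_t=Kx_t$ for $t\ge k+N$. By (3),
$$\mathbb E[V_{k+1}(\hat\pi_{k+1}^i)\mid\mathcal F_k]=V_k(\pi_k^i)-\ell(x_k^i,u_k^i)+J_K.$$
The functions $V_k$ and $\ell$ are uniformly bounded below, so all terms are integrable by induction. Averaging over slots, summing over time, and using the independence of $I$ gives
$$\bar J\le J_K-\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\mathbb E\Lambda_k. \tag{17}$$
This proves claim 3.

Let $\|\pi-\hat\pi\|^2$ be the conditional expected sum of squared input differences. The first-order optimality condition for (10), applied to the feasible candidates, gives
$$M\Lambda_k\ge\lambda_{\min}(R)\sum_i\|\pi_k^i-\hat\pi_k^i\|^2. \tag{18}$$

*Part III: Independence of the risk sensitivities.* Assume the additional hypotheses. Rescale each constraint so that $b_j=1$, which leaves (10) unchanged, and put $F_j=G_j+H_jK$. Consider the plan $u=Kx$ from a state $x$. At lag $l\ge1$, output $j$ has mean $F_jA_K^lx$ and variance
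$$\sigma_{j,l}^2=\sum_{p=0}^{l-1}\|F_jA_K^pW^{1/2}\|^2>0.$$
The derivative of its risk with respect to its mean is
$$\phi_{j,l}(x)=\frac1{\sigma_{j,l}}\,\varphi\left(\frac{1-F_jA_K^lx}{\sigma_{j,l}}\right).$$
We claim that these functions, for $1\le l<N$, are linearly independent modulo affine functions.

First, the pairs $(\sigma_{j,l},F_jA_K^l)$ are distinct. Suppose that two coincide, with $l\ge l'$. Invertibility of $A_K$ gives $F_{j'}=F_jA_K^{l-l'}$, so
$$\sigma_{j,l}^2=\sigma_{j',l'}^2+\sum_{p=0}^{l-l'-1}\|F_jA_K^pW^{1/2}\|^2.$$
This forces $l=l'$, and then $j=j'$ by Assumption 1.

For a direction $e$ outside finitely many hyperplanes, the numbers $F_jA_K^le$ are nonzero and the pairs $(\sigma_{j,l},F_jA_K^le)$ remain distinct. Along $x=\tau e$, each $\phi_{j,l}$ is a positive multiple of
$$\exp(-a^2\tau^2/2+aa_0\tau),\qquad a=F_jA_K^le/\sigma_{j,l}\ne0,\quad a_0=1/\sigma_{j,l}>0.$$
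These functions tend to zero as $\tau\to\infty$. An affine function in their span therefore vanishes on all such lines, and hence identically. Because $a_0>0$, distinct pairs $(a,a_0)$ give distinct exponents. Ordering the functions by their decay at infinity proves their linear independence, and thus the claim.

*Part IV: A profitable exchange.* Let $\mathcal V$ be the linear space of deterministic sequences $v=(v_0,\dots,v_{N-1})$ for which
$$\delta x_{l+1}=A_K\delta x_l+Bv_l,\qquad\delta x_0=0,$$
ends at $\delta x_N=0$. Adding $\delta u_l=K\delta x_l+v_l$ to any candidate gives a plan in $\mathcal P(\hat\pi)$ with unchanged variances. Output $j$ at lag $l$ changes by a linear functional $L_{j,l}(v)$ that does not depend on the candidate. Set
$$\mathcal I=\{(j,l):1\le l<N,\ L_{j,l}\not\equiv0\text{ on }\mathcal V\}.$$

By (3), the cost derivative at the plan $u=Kx$ is
$$L_0(x,v)=\sum_{l<N}v_l^\top g_K(A_K^lx).$$
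This function is affine in $x$. To see that it is not identically zero, write
$$\chi(z)=\det(I_n-zA_K)=\sum_{l=0}^n\chi_lz^l.$$
For $a\in\mathbb R^m$, take $v_l=\chi_la$ for $l\le n$ and $v_l=0$ afterwards. Cayley–Hamilton and $N\ge n+1$ give $v\in\mathcal V$, and
$$L_0(x,v)=a^\top\big[2(RK+B^\top PA_K)\chi(A_K)x+\chi(1)(r+B^\top p_{\rm f})\big].$$
The polynomial $\chi$ has no zero in the closed unit disk. Thus $\chi(A_K)$ is invertible and $\chi(1)\ne0$. Since $g_K\not\equiv0$, we have $L_0\not\equiv0$.

Let $M_0=1+|\mathcal I|\le cN$. Consider the vectors
$$\Gamma(x,v)=\Big(L_0(x,v),\ \big(\phi_{j,l}(x)L_{j,l}(v)\big)_{(j,l)\in\mathcal I}\Big)\in\mathbb R^{M_0},$$
where $v\in\mathcal V$ and $F_jx\ne1$ for all $j$. These vectors span $\mathbb R^{M_0}$. Indeed, a vector $(\lambda_0,\lambda_{j,l})$ orthogonal to all of them gives, by continuity, an identity in $x$ for every $v$. Part III forces $\lambda_{j,l}L_{j,l}\equiv0$, and then $\lambda_0L_0\equiv0$. All coefficients therefore vanish.

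Choose a basis among these vectors. Since $\Gamma$ is linear in $v$, there are states $\xi^i$ and sequences $v^i\in\mathcal V$ with
$$\sum_{i=1}^{M_0}\Gamma(\xi^i,v^i)=(-1,\dots,-1).$$
Perturb the plans $u=Kx$ from these states by $\tau v^i$. The total cost change and each pooled bound indexed by $\mathcal I$ equal $-\tau+O(\tau^2)$. All other pooled bounds are zero. For a sufficiently small fixed $\tau>0$, the former quantities are negative. Condition (9) concerns only lag zero, where it is preserved with a margin because $F_j\xi^i\ne1$.

Represent a plan by the vector $\vartheta$ of means and normalized disturbance coefficients of its first $N$ state-input pairs. Write $\vartheta^K(x)$ for the plan $u=Kx$ from $x$. By continuity, there are $\rho,\gamma_0>0$ with the following property:

> If $M_0$ candidates satisfy $\|\hat\vartheta^i-\vartheta^K(\xi^i)\|\le2\rho$, then the perturbations $\tau v^i$ preserve (9), contribute at most zero to every coupling constraint, and save at least $\gamma_0$.

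Call such a group *good*.

*Part V: Exchanges occur at a positive rate.* Divide the slots into $\lfloor M/M_0\rfloor$ fixed groups, ignoring the remainder. Perturbing all good groups simultaneously is feasible in (10). Hence $M\Lambda_k$ is at least $\gamma_0$ times the number of good groups.

Let $\bar x_k^i$ be the state that slot $i$ would have under $\pi_0$. These states are independent across slots and converge in law to a nondegenerate Gaussian. For all large $k$, each group therefore satisfies
$$\|\vartheta^K(\bar x_k^i)-\vartheta^K(\xi^i)\|\le\rho\qquad\text{for all its members}$$
with probability at least some $q_0>0$. Here members are numbered within their group, and $q_0$ does not depend on $M$.

A modification made at time $l$ does not alter the planned trajectory from time $l+N$ onwards. For $k\ge N$, the candidate trajectory thus equals that of $\pi_0$ plus the modifications made at times $k-N+1,\dots,k-1$. The squared norm of $\vartheta$ is the conditional expected squared norm of the corresponding trajectory. Consequently, (1) and (18) give
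$$\sum_i\mathbb E\|\hat\vartheta_k^i-\vartheta^K(\bar x_k^i)\|^2\le CM\sum_{l=k-N+1}^{k-1}\mathbb E\Lambda_l,$$
with $C$ independent of $M$ and $k$.

Each slot whose deviation exceeds $\rho$ spoils at most one group. Markov's inequality and $\lfloor M/M_0\rfloor\ge M/(2M_0)$ give, for all large $k$,
$$\mathbb E\Lambda_k\ge\frac{\gamma_0q_0}{2M_0}-\frac{C\gamma_0}{\rho^2}\sum_{l=k-N+1}^{k-1}\mathbb E\Lambda_l.$$
Summing over $k$ and applying (17) proves (11) with
$$\gamma=\frac{\gamma_0q_0}{2M_0(1+CN\gamma_0/\rho^2)}>0.\qquad∎$$

### G. Proof of Proposition 3

Fix $k\ge1$ and write $\xi=\xi_k$.

*Part I: Reconditioning.* At time $k$, every plan gives $y_{k+1}$ standard deviation $s$. By Lemma 1, the applied input equals the candidate input. It is therefore affine in $w_{k-1}$ with $\mathcal F_{k-1}$-measurable coefficients. Let $g$ be its coefficient on $\xi$.

Neither conditioning nor re-planning increases the predicted variance of $y_{k+1}$. Its value at time $k-1$ thus gives
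$$(1+g)^2+s^2\le b^2/\kappa^2=(1-\delta)^2+s^2.$$
Hence $|g|\ge\delta$ and $\mathbb Eu_k^2\ge\delta^2$.

*Part II: Indirect feedback.* Write $[e_{k+1}]_1=\eta+s\nu_k$, where $(\eta,\xi)$ is jointly centered Gaussian and $\eta$ has standard deviation $\tau$. The tightened constraint implies $\tau\le1-\delta$ and
$$|\xi+u_k-\eta|\le\kappa(1-\delta-\tau).$$
The Gaussian variable $\xi-\eta$ has standard deviation $a\ge1-\tau\ge\delta$. Therefore $|u_k|\ge(|\xi-\eta|-\kappa a)_+$. Claim 2 follows with $c_1=\mathbb E(|Z|-\kappa)_+^2$, where $Z$ is standard normal.

*Part III: Pooling.* For $N=2$, the terminal equality fixes $u_{k+1}$. Problem (10) therefore minimizes $\sum_i(u_k^i)^2$, with candidate inputs $-\delta\xi^i$. Consider the trial input
$$u=-2\delta\xi\,\mathbf 1_{\mathcal B},\qquad\mathcal B=\big\{\big|(1-\delta)|\xi|-b\big|\le s\big\}.$$
Its contribution to the upper coupling constraint, divided by $\delta$, is
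$$X=\frac1s\,\varphi\left(\frac{b-(1-\delta)\xi}s\right)\xi\,(1-2\,\mathbf 1_{\mathcal B})+5s\xi^2.$$
By symmetry, the contribution to the lower constraint has the same law. Substituting $\alpha=(b-(1-\delta)\xi)/s$ and using dominated convergence gives, as $s\to0$,
$$\mathbb EX\to\kappa\varphi(\kappa)\big(1-2\Pr[|Z|\le1]\big)<0,\qquad\mathbb EX^2=O(1/s).$$
The variables $\xi^i$ are independent, and the reserves are nonnegative. By Chebyshev's inequality, the trial inputs are infeasible with probability $O(1/(sM))=O(s^2)$.

Their expected cost per slot is $4\delta^2\mathbb E[\xi^2\mathbf 1_{\mathcal B}]=O(s\delta^2)$. When they are infeasible, compare the optimizer with the candidates instead. By Cauchy–Schwarz, this event also contributes $O(s\delta^2)$. This proves claim 3.

*Part IV: Arbitrary causal policies.* Set $f(z)=\Psi((b-z)/s)+\Psi((b+z)/s)$. Admissibility gives $\mathbb Ef(\xi+u_k)\le2\varepsilon$. On the other hand, for small $s$ and some $c_0>0$ depending only on $\varepsilon$,
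$$\mathbb Ef(\xi)=2\Psi\big(b/\sqrt{1+s^2}\big)\ge2\varepsilon+c_0\delta.$$
Also, $\mathbb Ef'(\xi)^2\le C/s$ and $|f''|\le s^{-2}$. Taylor's theorem and Cauchy–Schwarz give
$$c_0\delta\le C\sqrt{\mathbb Eu_k^2/s}+\mathbb Eu_k^2/s^2.$$
It follows that $\mathbb Eu_k^2\ge c_3\min\{s\delta^2,s^2\delta\}=c_3s\delta^2$. ∎
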